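# A Short Proof of the Partitioning Theorem for Linear-Quadratic Markov Decision Processes, with a Correction to Its Differentiability Claim

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the partitioning theorem of Chen, Kou, and Wang (2018) for finite-horizon linear-quadratic control with a finite exogenous Markov chain and a scalar action between two linear bounds. The theorem says that the optimal policy is linear and the value function is quadratic on each of finitely many polyhedral regions, which can be computed recursively. We assume only that each Bellman minimization has at most one solution, which is weaker than their strict convexity assumption. The proof of this structure uses no derivatives, multipliers, or convexity of the cost. Their theorem also asserts that the value function is differentiable in the interior of the feasible set. A two-stage example shows that this assertion is false as stated. We prove it under relatively complete recourse and, more generally, at interior states whose optimal paths avoid the corners of the effective bounds on the action.

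*Key words:* Markov chains, Linear-quadratic control, Partitioning, Continuous selections

## 1. Introduction

The Bellman recursion of unconstrained linear-quadratic control maps quadratic functions to quadratic functions. Chen, Kou, and Wang (2018), henceforth CKW, show in their Theorem 1 that this property survives region by region when the action is constrained and the coefficients follow a Markov chain. Their stagewise cost need not be convex, which matters for their models of trading.

We obtain the regions from one observation. *The optimal action is continuous in the state and always equals one of finitely many linear functions of the state, so it can switch between two of them only where they are equal.* The hyperplanes on which two of these functions agree therefore give the partition.

### 1.1. Background on the Partitioning Theorem

CKW's theorem has three parts: the piecewise linear-quadratic structure, the recursive computation of its coefficients, and differentiability. Their proof carries the three together through a backward induction. Differentiability is used to argue that the optimal action is either a stationary point or one of the two bounds of the current stage. This gives three families of regions for each region of the next stage. They then argue that these regions are disjoint, that they cover the feasible set, and that gradients match across two types of boundary.

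There is, however, a fourth possibility. The action may be stopped by the requirement that the *next* state be feasible. We call such a requirement an *induced constraint*. CKW's theorem allows induced constraints, but their three cases omit them, and an induced constraint can put a kink in the value function.

### 1.2. Main Contribution and Literature Review

We establish three results.

1. We prove the structure and the recursion in full, induced constraints included, assuming only uniqueness of the minimizers (Theorem 1). The proof is one lemma with three short steps. It needs no differentiability and no separate argument for the last stage, and the regions form a partition by definition.
2. We show that the differentiability assertion fails under CKW's assumptions (Example 1). That sentence of their theorem therefore cannot be proved as written.
3. We prove the assertion under relatively complete recourse, and at interior states satisfying a weaker pointwise condition (Theorem 2). The proof is a first-order expansion, with no classification of boundaries.

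Piecewise quadratic value functions have a long history in convex problems. Louveaux (1980) uses them for multistage stochastic programs. Bemporad et al. (2002) derive them from the Karush–Kuhn–Tucker conditions, with a positive definite Hessian and a separate treatment of degenerate active sets. Rockafellar and Wets (1998, Chapters 10–11) and Patrinos and Sarimveis (2011) develop a calculus for jointly convex piecewise linear-quadratic functions. Without convexity, Lee, Li, and Pham (2026, Claim 3.2) use multipliers and a selection theorem to write a parametric quadratic value function as a minimum of finitely many quadratics. That representation alone does not give polyhedral regions. Our argument uses none of this machinery.

Its ingredients are classical, and our contribution is their combination. Step 1 of Lemma 1 is Fourier–Motzkin elimination followed by a special case of the maximum theorem of Berge (1963). Step 2 is the familiar fact that a univariate piecewise quadratic function is minimized at a breakpoint or a vertex; see Cui et al. (2017) for related finiteness results. Step 3 is the principle that a continuous selection of finitely many affine functions is affine on polyhedral pieces (Scholtes 2012, Chapter 2). Lemma 2 is an envelope formula in the tradition of Danskin (1967). The role of constraint qualifications in differentiability is known for convex programs (Baotić 2016) and concave dynamic programs (Rincón-Zapatero and Santos 2009). All the facts we need from these sources are proved below.

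Section 2 gives the model, the counterexample, and the theorems. Section 3 treats optimal execution, and Appendix A contains the proofs.

## 2. A Class of Markov Decision Processes

### 2.1. Formulation

Let $\{S_i\}_{i=0}^n$ be a Markov chain on $\{s_1,\dots,s_l\}$ with transition matrices $P^{(i)}$. The endogenous state is $x_i\in\mathbb R^m$, and the action $u_i\in\mathbb R$ is chosen after observing $(x_i,S_i)$. The problem in CKW's theorem is

$$
\begin{aligned}
\min\quad &\mathbb E\left[\sum_{i=0}^n \begin{pmatrix}u_i\\ x_i\end{pmatrix}' C_{S_i,i}\begin{pmatrix}u_i\\ x_i\end{pmatrix}\right]\\
\text{s.t.}\quad &F_{S_i,i}'x_i\le u_i\le G_{S_i,i}'x_i,\qquad i=0,\dots,n,\\
&x_{i+1}=A_{S_i,i}x_i+B_{S_i,i}u_i,\qquad i=0,\dots,n-1.
\end{aligned}\tag{1}
$$

Fix a stage $i$ and an exogenous state $s_j$, and drop these subscripts from the coefficients. Define

$$
W(x,u)=\begin{pmatrix}u\\ x\end{pmatrix}' C\begin{pmatrix}u\\ x\end{pmatrix}+\sum_{k:\,P^{(i)}_{jk}>0}P^{(i)}_{jk}\,J_{i+1}(Ax+Bu,s_k)
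\quad\text{if } F'x\le u\le G'x, \tag{2}
$$

and $W(x,u)=+\infty$ otherwise. The sum is absent when $i=n$. The value function is given by the Bellman equation

$$J_i(x,s_j)=\inf_u W(x,u).$$

An action $u$ is *feasible* at $x$ if $W(x,u)<\infty$, and a state is *feasible* if it has a feasible action. Thus $x$ is infeasible exactly when $F'x>G'x$, or when every action in $[F'x,G'x]$ leads to an infeasible state with positive probability.

**Assumption 1.** *For every $i$, every $s_j$, and every feasible $x$, the function $W(x,\cdot)$ has at most one minimizer.*

CKW assume that the right side of (2), which they call $V_i$, is strictly convex in $u$. This implies Assumption 1. Their $V_i$ equals $+\infty$ when the next state can be infeasible, so strict convexity refers to the set where it is finite.

### 2.2. A Simple Case: A Two-Stage Deterministic Problem

The following example shows both the effect of an induced constraint and the idea of the proof.

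**Example 1.** Let $n=l=1$ and $m=2$, and write $x_i=(y_i,z_i)$. Consider

$$
\min\ (u_0+y_0)^2+u_1^2\quad\text{s.t.}\quad z_0\le u_0\le y_0,\quad (y_1,z_1)=(y_0,\,z_0+u_0),\quad 0\le u_1\le z_1 .
$$

This problem has the form (1). Its cost is strictly convex in $(u_0,u_1)$, and CKW's assumption holds at both stages.

At the last stage, $J_1=0$ if $z_1\ge0$ and $J_1=+\infty$ otherwise. This induces the constraint $u_0\ge-z_0$. The feasible actions at $x_0=(y,z)$ therefore form the interval $[|z|,y]$, on which $(u_0+y)^2$ is increasing. Hence

$$
u_0^*(y,z)=|z|,\qquad J_0(y,z)=(y+|z|)^2\qquad\text{for } y\ge|z|. \tag{3}
$$

All states near $(1,0)$ are feasible, but the one-sided derivatives of $J_0$ in $z$ at that point are $-2$ and $2$. So $J_0$ is not differentiable there.

The failure does not come from a lack of convexity. Adding $y_i^2+z_i^2$ to the cost of each stage makes both cost matrices positive definite. The optimal action is still $|z|$, and $J_0$ gains only the differentiable term $2y^2+z^2+(z+|z|)^2$.

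The example also exhibits the missing case. At $(2,-1)$ the stage bounds are $-1$ and $2$, and the stationary point is $-2$, but the optimal action is $1$. Nevertheless, the optimal action is always one of four linear *candidates*: the bounds $z$, $y$, $-z$ and the stationary point $-y$. It switches from one candidate to another only on the line $z=-z$, where the two agree.

### 2.3. The General Case

Let $\Lambda$ be a finite set of linear forms on $\mathbb R^d$. A *cell* of $\Lambda$ is a class of points at which each form in $\Lambda$ has a prescribed sign: negative, zero, or positive. The nonempty cells are finitely many convex sets, each described by linear equations and strict linear inequalities, and they partition $\mathbb R^d$.

Write $\operatorname{dom}f$ for the set where $f$ is finite. We call $f:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ *piecewise quadratic* with forms $\Lambda$ if:

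- $\operatorname{dom}f$ is defined by inequalities $\lambda\ge0$, with $\lambda$ ranging over a subset of $\Lambda$;
- $f$ is continuous on $\operatorname{dom}f$;
- on each cell of $\Lambda$ in $\operatorname{dom}f$, $f$ equals a quadratic form, called a *piece*.

Suppose that $W(x,u)$ is piecewise quadratic with forms $\Lambda$, and fix one piece $au^2+b'xu+x'cx$ for each cell in its domain. Every form in $\Lambda$ that involves $u$ is a nonzero multiple of $u-t(x)$ for a linear form $t$, which we call a *breakpoint*. Every piece with $a>0$ has a *vertex* $t(x)=-b'x/(2a)$. Define

$$
\begin{aligned}
T&=\{\text{breakpoints}\}\cup\{\text{vertices}\},\\
\widehat\Lambda&=\{\text{forms in }\Lambda\text{ not involving }u\}\cup\{t-\tilde t:\ t,\tilde t\in T\}.
\end{aligned}\tag{4}
$$

The members of $T$ are the *candidates*, and the cells of $\widehat\Lambda$ will be the regions.

**Theorem 1.** *Under Assumption 1, for every stage $i$ and exogenous state $s_j$, there is a partition of $\mathbb R^m$ into finitely many polyhedral regions $\mathscr P_r$ such that, on each region, either $J_i(\cdot,s_j)\equiv+\infty$ or*

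$$
u_i^*(x,s_j)=M_r'x,\qquad J_i(x,s_j)=x'N_rx .
$$

*The feasible set is a closed polyhedral cone, on which $u_i^*$ and $J_i$ are continuous. Algorithm 1 computes the regions and the coefficients recursively.*

> **Algorithm 1: Partitioning by Comparison of Candidates**
>
> For $i=n,\dots,0$ and $j=1,\dots,l$:
>
> 1. Form $W$ by (2). Let $\Lambda$ consist of $u-F'x$, $G'x-u$, and the forms of each $J_{i+1}(\cdot,s_k)$ occurring in (2), evaluated at $Ax+Bu$.
> 2. Form $T$ and $\widehat\Lambda$ by (4). Take $\widehat\Lambda$ as the forms of $J_i(\cdot,s_j)$ and its cells as the regions.
> 3. In each region, pick any point $\bar x$ and a candidate $t\in T$ minimizing $W(\bar x,t(\bar x))$. If this minimum is $+\infty$, the region is infeasible.
> 4. Otherwise write $t(x)=M'x$. Take the piece $(a,b,c)$ of the cell containing $(\bar x,t(\bar x))$, and set $N=aMM'+\tfrac12(bM'+Mb')+c$.

The cells, and a point in each, can be found by solving systems of linear inequalities. By continuity, the formulas on a feasible region also hold on its closure. The partition may be finer than necessary, and we make no claim about running time.

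We turn to differentiability. The proof of Theorem 1 shows that the feasible actions at a feasible state form an interval $[\alpha(x),\beta(x)]$. Here $\alpha$ is a maximum, and $\beta$ a minimum, of finitely many linear forms. These are the *effective bounds*, which include the induced constraints.

We call a feasible state $x$ *regular* at $(i,s_j)$ if:

- each effective bound that equals $u_i^*(x,s_j)$ at $x$ agrees with a single linear form at all feasible states near $x$;
- when $i<n$, the optimal successor $Ax+Bu_i^*(x,s_j)$ is regular at $(i+1,s_k)$ whenever $P^{(i)}_{jk}>0$.

We say that (1) has *relatively complete recourse* if, for all $i$ and $s_j$, every action in $[F'x,G'x]$ is feasible whenever $x$ is feasible.

**Theorem 2.** *Suppose that Assumption 1 holds.*

*(i) $J_i(\cdot,s_j)$ is differentiable at every regular state in the interior of the feasible set.*

*(ii) Under relatively complete recourse, every feasible state is regular. In that case $J_i(\cdot,s_j)$ is differentiable at $x$ whenever it is finite in a neighborhood of $x$.*

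We add two remarks. First, one might read CKW's strict convexity assumption as also requiring $V_i$ to be finite. That reading excludes Example 1 and implies relatively complete recourse. Under it, Theorems 1 and 2 give every assertion of their theorem.

Second, the proof of Theorem 1 is unchanged if each stage has finitely many additional homogeneous linear inequality constraints on $(x,u)$. One simply adds their forms to $\Lambda$. CKW (Section 5) suggest that several bounds in the same direction may produce quadratic boundaries. Under Assumption 1, linear boundaries suffice.

## 3. Application: Limit Order Book Optimal Execution

In CKW's execution model, the state consists of the number of shares $y$ still to be bought and the spread. Before the last stage, the constraint is $0\le u\le y$ and the next value of $y$ is $y-u$. At the last stage, $u=y$.

Every state with $y\ge0$ is feasible, because the trader can wait until the last stage. Every permitted action leads to another such state, so the model has relatively complete recourse. Whenever Assumption 1 holds, Theorems 1 and 2 therefore give all the conclusions of CKW's theorem for this model. Example 1 does not affect this application.

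## 4. Conclusion and Future Research

When the minimizers are unique, the polyhedral structure of (1) follows from continuity and a finite list of linear candidates. Differentiability is a separate property, which can fail when an induced constraint ties with another bound. Regularity is sufficient for it, but we do not claim that it is necessary. A useful next step would be to identify in advance which comparisons in (4) can be omitted.

## Appendix A: Proofs

**Lemma 1.** *Let $W(x,u)$ be piecewise quadratic with forms $\Lambda$, and let $F'x\le u\le G'x$ be among the inequalities defining its domain. Put $J(x)=\inf_uW(x,u)$, and suppose that $W(x,\cdot)$ has at most one minimizer whenever it is not identically $+\infty$. Then $J$ is piecewise quadratic with forms $\widehat\Lambda$. The minimizer $u^*$ exists and is continuous on $\operatorname{dom}J$, and it equals a single candidate on each cell of $\widehat\Lambda$ in $\operatorname{dom}J$.*

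*Proof of Lemma 1.* **Step 1: The minimizer is continuous.** Solve the inequalities defining $\operatorname{dom}W$ for $u$. They become some inequalities in $x$ alone, together with $\alpha(x)\le u\le\beta(x)$. Here $\alpha$ is the maximum of the lower bounds and $\beta$ is the minimum of the upper bounds, and all these bounds are breakpoints. A feasible action exists exactly when the inequalities in $x$ hold and each lower bound is at most each upper bound. These conditions all have the form $\lambda(x)\ge0$ with $\lambda\in\widehat\Lambda$.

The function
$$w(x,\theta)=W\big(x,\ (1-\theta)\alpha(x)+\theta\beta(x)\big)$$
is continuous on $\operatorname{dom}J\times[0,1]$, so the minimum is attained. Let $x_k\to x$ in $\operatorname{dom}J$, and let $\theta_k$ minimize $w(x_k,\cdot)$. Passing to the limit in $w(x_k,\theta_k)\le w(x_k,\eta)$ for each $\eta\in[0,1]$ shows that every limit point of $(\theta_k)$ minimizes $w(x,\cdot)$. Since $u^*(x)$ is unique, $u^*(x_k)\to u^*(x)$. Thus $u^*$ and $J(x)=W(x,u^*(x))$ are continuous on $\operatorname{dom}J$.

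**Step 2: At each state, the minimizer equals a candidate.** Suppose that no breakpoint equals $u^*(x)$ at $x$. Then $(x,u)$ stays in one cell of $\Lambda$ as $u$ varies near $u^*(x)$. The piece $au^2+b'xu+x'cx$ of that cell has a strict local minimum in $u$ at $u^*(x)$. Hence $a>0$ and $u^*(x)=-b'x/(2a)$, which is a vertex.

**Step 3: One candidate serves a whole cell.** Let $\mathscr P\subseteq\operatorname{dom}J$ be a cell of $\widehat\Lambda$. Two candidates agree either everywhere or nowhere on $\mathscr P$, because their difference belongs to $\widehat\Lambda$. So any two of the sets
$$\{x\in\mathscr P:\ u^*(x)=t(x)\},\qquad t\in T,$$
are equal or disjoint. These finitely many sets are closed in $\mathscr P$ by Step 1 and cover $\mathscr P$ by Step 2. Since $\mathscr P$ is convex, hence connected, one of them is all of $\mathscr P$.

For the corresponding $t$, each form in $\Lambda$ evaluated at $(x,t(x))$ is a multiple of a form in $\widehat\Lambda$, so it has constant sign on $\mathscr P$. Thus $(x,t(x))$ stays in one cell of $\Lambda$, and $J(x)=W(x,t(x))$ is a single quadratic form on $\mathscr P$. □

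*Proof of Theorem 1.* Positive multiples of piecewise quadratic functions are piecewise quadratic. So are sums (take the union of the sets of forms) and compositions with linear maps (compose the forms with the map). The function equal to $0$ on $\{F'x\le u\le G'x\}$ and $+\infty$ elsewhere is piecewise quadratic, as is any quadratic form.

Consequently, if the functions $J_{i+1}(\cdot,s_k)$ occurring in (2) are piecewise quadratic, then so is $W$, with the forms listed in Algorithm 1. This hypothesis is vacuous for $i=n$. By Lemma 1, $J_i(\cdot,s_j)$ is piecewise quadratic, and the policy is continuous on the feasible set and linear on each feasible cell. Backward induction gives the structure at all stages.

It remains to check the last two lines of Algorithm 1. Each cell is entirely feasible or entirely infeasible, and by Lemma 1 it is feasible exactly when some candidate has finite cost at $\bar x$. In that case, uniqueness shows that a best candidate at $\bar x$ agrees with $u^*$ at $\bar x$. It therefore agrees throughout the cell with the candidate supplied by Lemma 1. Substituting $u=M'x$ into the piece gives $N$. □

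An optimal successor may lie on the boundary of the feasible set, so we use derivatives relative to the domain. We say that $f$ has *relative gradient* $g$ at $\xi\in\operatorname{dom}f$ if
$$f(\xi+h)=f(\xi)+g'h+o(|h|)\qquad\text{as } h\to0 \text{ with } \xi+h\in\operatorname{dom}f .$$
At an interior point of the domain, this is ordinary differentiability.

**Lemma 2.** *In the setting of Lemma 1, let $x\in\operatorname{dom}J$ and $u=u^*(x)$. Suppose that $W$ has relative gradient $(p,q)\in\mathbb R^m\times\mathbb R$ at $(x,u)$. Put $\gamma=\alpha$ if $q\ge0$ and $\gamma=\beta$ if $q<0$. Then $u=\gamma(x)$ if $q\ne0$, and as $h\to0$ with $x+h\in\operatorname{dom}J$,*

$$
J(x+h)=J(x)+p'h+q\big(\gamma(x+h)-\gamma(x)\big)+o(|h|). \tag{5}
$$

*Proof of Lemma 2.* Each $\varphi\in\{u^*,\alpha,\beta\}$ is continuous and equals some candidate at every feasible state. For small $h$, a candidate that agrees with $\varphi$ at $x+h$ must also agree with it at $x$. Hence $\varphi(x+h)-\varphi(x)=O(|h|)$. It follows that

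$$
W(x+h,v)=J(x)+p'h+q(v-u)+o(|h|) \tag{6}
$$

for $v=u^*(x+h)$, and also for $v=\gamma(x+h)$ provided $\gamma(x)=u$.

If $q=0$, the first choice of $v$ gives (5). If $q>0$, then $u=\alpha(x)$, since otherwise a slightly smaller action would be feasible and cheaper. Taking $v=\alpha(x+h)$ in (6) gives "$\le$" in (5). Taking $v=u^*(x+h)\ge\alpha(x+h)$ gives "$\ge$". The case $q<0$ is symmetric. □

*Proof of Theorem 2.* We show by backward induction that $J_i(\cdot,s_j)$ has a relative gradient at every regular state $x$. Let $u=u_i^*(x,s_j)$. Each $J_{i+1}(\cdot,s_k)$ occurring in (2) has a relative gradient at $Ax+Bu$ by the induction hypothesis, and none occurs when $i=n$. The map $(x,u)\mapsto Ax+Bu$ sends $\operatorname{dom}W$ into the domain of each of these functions. So $W$ has a relative gradient $(p,q)$ at $(x,u)$.

If $q=0$, then (5) gives the relative gradient $p$. If $q\ne0$, then $u=\gamma(x)$, so by regularity $\gamma$ agrees with a linear form $E'(\cdot)$ at feasible states near $x$. Then (5) gives the relative gradient $p+qE$. This proves (i).

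Under relatively complete recourse, $\alpha(x)=F'x$ and $\beta(x)=G'x$ on the feasible set at every stage. Optimal successors are feasible, so backward induction shows that every feasible state is regular. This proves (ii). □
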